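# DETERMINISTIC SCALE INVARIANCE CUBES THE COST OF SOLVING LARGE STRONGLY MONOTONE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## SCOPE

A scale invariant method behaves in the same way whatever units are chosen for the variables and the equations. This does not say that it behaves as well as a method which has been given the best units.

We determine the size of the gap, up to logarithmic factors, for deterministic methods which use only function values and are applied to strongly monotone systems of high dimension.

## SUMMARY

Suppose that a system of $n$ equations becomes strongly monotone with constant $1$ and Lipschitz with constant $\kappa$ after a positive diagonal scaling of its variables and equations. When the scaling is known, $O(\kappa)$ evaluations halve the error. For an unknown scaling we give a deterministic scale invariant method, with $O(n)$ work per step, which halves a bound on the error in $O(\kappa^3L^2\log^2(\kappa L))$ evaluations from any starting point. Here $L$ is a logarithmic measure of how badly the initial data are scaled, and upper bounds for $\kappa$ and $L$ must be supplied.

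We then prove that, when $n$ exceeds a fixed power of $\kappa$, every deterministic method needs of the order of $\kappa^3/\log\kappa$ evaluations, already on linear systems with $L=O(\log n)$. For linear systems, random probing reduces the cost to $\kappa^2$ times logarithmic factors, so randomized methods are provably faster on this class.

## 1. INTRODUCTION

Let $f:R^n\to R^n$ be a function which can be evaluated at points of our choice, and let $x_*$ solve $f(x)=0$. Positive diagonal matrices $S_x$ and $S_f$ define the change of scale

$$\bar x=S_xx,\qquad \bar f(\bar x)=S_f\,f(S_x^{-1}\bar x).\tag{1}$$

We say that $f$ has *condition $\kappa$ in this scale* if, for all $\bar x,\bar y$ and in the Euclidean norm,

$$(\bar x-\bar y)^T(\bar f(\bar x)-\bar f(\bar y))\ge\|\bar x-\bar y\|^2,\tag{2}$$

$$\|\bar f(\bar x)-\bar f(\bar y)\|\le\kappa\|\bar x-\bar y\|.\tag{3}$$

If the scale is known, the extragradient method reduces the error by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ evaluations (Korpelevich [1976], Tseng [1995]). In high dimension this order is optimal (Zhang, Hong and Zhang [2022]).

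Paloschi and Perkins [1988] sought methods which relieve the user of choosing a scale. They constructed rank-one updates which are invariant under (1), even for nondiagonal $S_f$, and proved local superlinear convergence when certain components are nonzero. Their updates in effect read a scale off the iterates or the steps, and that scale may be far from the best one. We ask how many evaluations are needed when all we know is that a good scale exists.

The closest earlier results concern symmetric problems. For gradients of convex functions, Kunstner and others [2023] come within a factor $\sqrt{2n}$ of gradient descent with the best diagonal preconditioner. Gao and others [2024] approach that rate asymptotically, and Tyurin and others [2026] combine a secant estimate of the diagonal with an accelerated method. For positive definite matrices, Jambulapati and others [2023] find a nearly optimal scaling by a randomized algorithm costing about $\kappa^{3/2}$ matrix-vector products. They also show that scaling by the diagonal at worst squares the optimal condition number.

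The last fact suggests that an unknown scale should turn $\kappa$ into $\kappa^2$. For deterministic methods this is false. Among bounds which depend only polylogarithmically on the dimension and on the range of the scale, the correct power of $\kappa$ is three.

In section 2 we define the method, and in section 3 we prove the upper bound. Section 4 contains the lower bound, which is the main result. In section 5 we show that its two restrictions, determinism and high dimension, are both necessary. For positive definite systems in a given scale, by contrast, randomization does not improve on the order of Krylov methods (Dereziński, Epperly and Meyer [2026]).

## 2. A SCALE INVARIANT METHOD

We write $[x]_i$ for the $i$-th component of $x$, and put $a^+=1/a$ for $a\ne0$ and $0^+=0$.

The data are a point $x_0$, a vector $d$ of positive trial lengths, a number $\eta>0$ and an integer $K$. A *cycle* starts from $s_0=g_0=0$. For $k=0,\dots,K-1$ it evaluates $f_k=f(x_k)$ and sets

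$$[s_{k+1}]_i=[s_k]_i+[f_k]_i,\qquad [g_{k+1}]_i=\max\{[g_k]_i,\,|[f_k]_i|\},$$

$$[x_{k+1}]_i=[x_0]_i-[d]_i\sinh\big(\eta\,[s_{k+1}]_i\,[g_{k+1}]_i^+\big).\tag{4}$$

The result of the cycle is the mean of $x_0,\dots,x_{K-1}$. The next cycle starts from this mean, with $d$ replaced by $d/2$. Storage and work per step are $O(n)$.

Formula (4) is a form of dual averaging (Nesterov [2009]) with the hyperbolic potential of Ghai, Hazan and Singer [2020]. Normalization by a running maximum is familiar in online learning (Cutkosky and Boahen [2016], Kempka, Kotłowski and Warmuth [2019]). What has to be shown here is that the jumps of $n$ separate maxima can be controlled without a power of $n$.

**Lemma 2.1:**

Under any change of scale (1), with $\bar x_0=S_xx_0$ and $\bar d=S_xd$, all iterates satisfy $\bar x_k=S_xx_k$.

**Proof:**

By induction, $s_k$ and $g_k$ are both multiplied by $S_f$. The argument of $\sinh$ in (4) is therefore unchanged. Averaging and halving commute with $S_x$. ∎

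## 3. CONVERGENCE RESULTS

**Theorem 3.1:**

Let $f(x_*)=0$. Assume that in some scale (3) holds, and that (2) holds at least for $\bar y=\bar x_*$. Put

$$R=\max\{\|S_x(x_0-x_*)\|,\ \|S_xd\|\},\qquad M=R/\min_i[S_xd]_i,$$

and let $L\ge\log(3M)$. Choose $\eta=1/(500\kappa)$ and $K\ge2$ with

$$K\ge2\cdot10^6\,\kappa^3L^2\ell^2,\qquad \ell=\lceil\log_2K\rceil.\tag{5}$$

Then the result $\hat x$ of the $p$-th cycle satisfies $\|S_x(\hat x-x_*)\|\le2^{-p}R$. In particular, an error of at most $\varepsilon R$, where $\varepsilon\le1/2$, is reached with

$$O\big(\kappa^3L^2\log^2(\kappa L)\log(1/\varepsilon)\big)$$

evaluations.

By lemma 2.1 and a translation we may assume $S_x=S_f=I$ and $x_0=0$. We split each step into the change caused by $g$ and the change caused by $s$. Componentwise, define

$$\theta_k=\eta s_kg_k^+,\qquad \theta_k'=\eta s_kg_{k+1}^+,\qquad x_k'=-d\sinh\theta_k',$$

$$c_k=d\cosh\theta_k,\qquad c_k'=d\cosh\theta_k'.$$

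Each component of $x_k'$ lies between $0$ and that of $x_k$, and $|\theta_{k+1}-\theta_k'|\le\eta$ in each component. Sums over $k$ run over $0\le k<K$, and $\Gamma=\sum_k\|c_k\|^2$.

**Lemma 3.2:**

There are numbers $\omega_k\ge0$ with $\sum_k\omega_k\le6\eta\Gamma$ such that

$$\|x_k-x_k'\|^2\le\omega_k,\qquad \|x_k-x_j\|^2\le2\sum_{j\le r<k}\omega_r\quad(j<k).\tag{6}$$

Moreover

$$\|g_K\|\le\kappa R+\kappa\ell\sqrt{12\eta\Gamma}.\tag{7}$$

**Proof:**

Let $\varphi(a)=a|a|$. Then $(a-b)^2\le2|\varphi(a)-\varphi(b)|$, and the factor $2$ can be omitted when $ab\ge0$. Let $\omega_k$ be the sum over all components of

$$|\varphi(x_k)-\varphi(x_k')|+|\varphi(x_k')-\varphi(x_{k+1})|.$$

Then (6) follows from the triangle inequality.

Fix a component. The derivative of $\varphi(d\sinh\theta)$ is at most $2d^2\cosh^2\theta$, so the second term is at most $2\eta e^{2\eta}c_k^2\le3\eta c_k^2$. The first term equals $c_k^2-c_k'^2$. Since $c_{k+1}^2\le c_k'^2+3\eta c_k^2$, it is at most $c_k^2-c_{k+1}^2+3\eta c_k^2$. Summing, and using $c_0=d\le c_K$, we get $\sum\omega_k\le6\eta\Gamma$.

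For (7) we use the dyadic argument of Rademacher and Menshov. For $k<K$, the difference $f_k-f_0$ is a sum of at most $\ell$ increments over dyadic intervals of indices. Hence $\max_k[f_k-f_0]_i^2$ is at most $\ell$ times the sum of the squared increments of component $i$ over all dyadic intervals in $[0,K-1]$. These intervals have at most $\ell$ different lengths. After summation over $i$, those of one length contribute at most $2\kappa^2\sum\omega_k$, by (3) and (6). Thus

$$\sum_i\max_k[f_k-f_0]_i^2\le12\kappa^2\ell^2\eta\Gamma.$$

Together with $\|f_0\|\le\kappa R$ this gives (7). ∎

**Lemma 3.3:**

$$\sum_kf_k^T(x_k-x_*)\le\frac{LR}{\eta}\|g_K\|+2\eta\sum_k\|c_k\|\,\|f_k\|+17\kappa\eta\Gamma.\tag{8}$$

**Proof:**

Fix a component and omit its index. For $g>0$ put

$$\Phi(s,g)=\frac{gd}{\eta}\Big(\cosh\frac{\eta s}{g}-1\Big).$$

Let $\Phi(0,0)=0$ and $\Phi_k=\Phi(s_k,g_k)$. The function $\Phi$ is nonincreasing in $g$. For $|a|\le2g$ and $\theta=\eta s/g$, Taylor's formula gives

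$$\Phi(s+a,g)\le\Phi(s,g)+ad\sinh\theta+2\eta|a|\,d\cosh\theta.\tag{9}$$

We claim that

$$f_kx_k\le\Phi_k-\Phi_{k+1}+2\eta c_k|f_k|+2|f_k-f_{k-1}|\,|x_k-x_k'|,\tag{10}$$

where the last term is absent for $k=0$. This is trivial if $g_{k+1}=0$.

If $0<g_{k+1}\le2g_k$, apply (9) with $g=g_k$ and then increase $g$ to $g_{k+1}$.

If $g_{k+1}>2g_k$, first increase $g$ and then apply (9). This gives

$$f_kx_k'\le\Phi_k-\Phi_{k+1}+2\eta c_k|f_k|.$$

For $k=0$ we have $x_0'=x_0$. For $k\ge1$ we have $|f_{k-1}|\le g_k<|f_k|/2$, so $|f_k|\le2|f_k-f_{k-1}|$. This proves (10).

Maximizing over $s_K$ shows that

$$-\Phi_K-s_Kx_*\le\frac{g_K}{\eta}|x_*|\operatorname{arcsinh}\frac{|x_*|}{d}\le\frac L\eta\,g_K|x_*|.$$

Now sum (10) over $k$ and over the components, and apply the Cauchy-Schwarz inequality. By (3) and (6), the last terms contribute at most

$$2\sqrt2\,\kappa\sum_{k\ge1}\sqrt{\omega_{k-1}\omega_k}\le17\kappa\eta\Gamma.\qquad∎$$

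**Proof of theorem 3.1:**

Let $E=\sum_k\|x_k-x_*\|^2$, and suppose that $E>KR^2/4$. Since $\|c_k\|^2=\|x_k\|^2+\|d\|^2$,

$$\Gamma\le2E+3KR^2\le14E.$$

By (2), the left side of (8) is at least $E$. By (3), its last two terms total at most $(2\sqrt{14}+238)\kappa\eta E\le E/2$. With (7) we obtain

$$E/2\le500L\kappa^2R^2+290L\ell\kappa^{3/2}R\sqrt E.$$

Dividing by $E$ gives

$$\frac12\le\frac{2000L\kappa^2}{K}+\frac{580L\ell\kappa^{3/2}}{\sqrt K},$$

which contradicts (5). So $E\le KR^2/4$, and by convexity the mean of the iterates is within $R/2$ of $x_*$.

The argument used only $\|x_0-x_*\|\le R$, $\|d\|\le R$ and $[d]_i\ge R/M$. These hold in the next cycle with $R/2$ in place of $R$. ∎

## 4. A LOWER BOUND FOR ALL DETERMINISTIC METHODS

A *deterministic method* chooses each evaluation point, and finally its output $\hat x$, as an arbitrary function of the values of $f$ already seen. It may know $n$, $\kappa$ and bounds on the scale. We place no restriction on its storage or arithmetic, and we do not require it to be invariant.

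**Theorem 4.1:**

There are absolute constants $c_0,C_0>0$ with the following property. Let $\kappa\ge C_0$, let $p\ge1$ be an integer and let $n\ge(p\kappa)^{C_0}$. For every deterministic method which makes at most

$$c_0\,p\,\kappa^3/\log\kappa$$

evaluations, there are a linear function $f(x)=Ax-b$ and a positive diagonal matrix $S$ such that:

(i) $f$ has condition $\kappa$ in the scale $S_x=S$, $S_f=S^{-1}$;

(ii) $\|Sx_*\|$ and the diagonal entries of $S$ lie between $\kappa^{-C_0}$ and $\kappa^{C_0}$;

(iii) $\|S(\hat x-x_*)\|\ge\frac12\kappa^{-3(p-1)}\|Sx_*\|$.

For these systems take $x_0=0$ and $[d]_i=n^{-1/2}\kappa^{-2C_0}$. Theorem 3.1 then applies with $R=\|Sx_*\|$ and $L=O(\log n)$. Theorem 4.1 shows that a relative error $\varepsilon\le1/4$ requires $\Omega(\kappa^3\log(1/\varepsilon)/\log^2\kappa)$ evaluations, in a dimension polynomial in $\kappa$ and $\log(1/\varepsilon)$. The two bounds thus agree up to a power of $\log n$.

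The proof constructs $A$ while the method runs, in the manner of Nemirovsky and Yudin [1983]. Blocks of coordinates are placed at the nodes of a binary tree with about $\kappa^2/\log\kappa$ leaves. Each block conceals some *light* coordinates, on which $S$ is small. A leaf can conceal its light coordinate for about $\kappa$ evaluations. An internal node can do so until both of its children have been exposed, and the second child only comes into play after the first is exposed. The essential point is that each level of the tree doubles the time while adding only a constant to the weights $w_h$ defined below.

We write $C$ for absolute constants, which may change from line to line.

### 4.1 Two sampling lemmas

Both lemmas use sampling according to leverage, as in Spielman and Srivastava [2011]. For a subspace $V$ of $R^m$, let $a_1^T,\dots,a_m^T$ be the rows of a matrix whose columns form an orthonormal basis of $V$. Then $\sum a_la_l^T=I$ and $\sum\|a_l\|^2=\dim V$.

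**Lemma 4.2:**

Let $\dim V\le r$, where $r\ge1$, and let $|[g]_l|\le2/\sqrt m$ for all $l$. There is a subset $P$ of the support of $g$ such that, with $g'$ equal to $2g$ on $P$ and to zero elsewhere,

$$|(g'-g)^Tx|\le\frac{12r}{\sqrt m}\|x\|,\qquad \sum_{l\in P}[x]_l^2\le\frac34\|x\|^2\qquad(x\in V).$$

**Proof:**

Exclude the at most $16r^2$ indices with $\|a_l\|^2>1/(16r)$. The part of $g$ on them has norm at most $8r/\sqrt m$. Give the remaining indices of the support independent random signs $\epsilon_l$, and let $P$ consist of those with a plus sign. Then

$$\mathbb E\Big\|\sum\epsilon_la_la_l^T\Big\|_F^2\le\frac1{16},\qquad \mathbb E\Big\|\sum\epsilon_l[g]_la_l\Big\|^2\le\frac{4r}m.$$

By Markov's inequality, some choice of signs makes these two norms at most $1/2$ and $4\sqrt{r/m}$ respectively. The first bound gives $\sum_{l\in P}a_la_l^T\preceq\frac34I$. The second, together with the excluded part of $g$, gives the estimate for $g'-g$. ∎

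**Lemma 4.3:**

Let $m\ge1024k^6$, and let $q_1,\dots,q_k\in R^m$ be presented one at a time. We can choose a matrix $B_i$ after seeing $q_i$, and at the end a set $U$ of at least $m/4$ indices, so that the following holds. For every $j\in U$ there is a matrix $B$ with zero $j$-th row and column such that

$$Bq_i=B_iq_i\ \ (1\le i\le k),\qquad \|B\|\le40k,\qquad x^TBx\ge\tfrac14\big(\|x\|^2-[x]_j^2\big).$$

**Proof:**

Let $V_i$ be the span of $q_1,\dots,q_i$. We keep a set of *used* indices, initially empty.

At step $i$ form the rows $a_l$ for $V_i$. Mark as used the at most $256k^5$ indices with $\|a_l\|^2>1/(256k^4)$. Put $\lambda_l=1$ for every used index. For the others, independently, put $\lambda_l=8k$ with probability $1/(8k)$ and $\lambda_l=0$ otherwise. Then

$$\mathbb E\Big\|\sum(\lambda_l-1)a_la_l^T\Big\|_F^2\le\frac1{32k^2}.$$

This norm exceeds $1/(4k)$ with probability at most $1/2$. More than $m/(2k)$ indices receive the value $8k$ with probability at most $1/4$. Fix an outcome in which neither happens, and mark the indices with value $8k$ as used.

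Let $Z_i$ be the diagonal matrix with entries $\sqrt{(2-i/k)\lambda_l}$. Then

$$\Big|\,\|Z_ix\|^2-(2-i/k)\|x\|^2\Big|\le\frac{\|x\|^2}{2k}\qquad(x\in V_i).\tag{11}$$

Let $U$ be the set of indices never used. It has at least $m-256k^6-m/2\ge m/4$ elements. For $j\in U$ put $Z_{k+1}=(I-e_je_j^T)/\sqrt2$. Also put $Z_0=0$ and $V_0=\{0\}$.

By (11), $\|Z_ix\|\le\|Z_{i-1}x\|$ on $V_{i-1}$ for $1\le i\le k+1$. Hence there are matrices $F_i$ with $\|F_i\|\le1$ such that $Z_i=F_iZ_{i-1}$ on $V_{i-1}$. Define

$$B_i=\sum_{r=1}^iZ_r(Z_r-F_rZ_{r-1}),\qquad B=B_{k+1}.$$

The terms with $r>i$ annihilate $q_i$, and every $Z_r$ annihilates $e_j$. Furthermore

$$x^TBx\ge\tfrac12\sum_r\big(\|Z_rx\|^2-\|Z_{r-1}x\|^2\big)=\tfrac12\|Z_{k+1}x\|^2.$$

An index receives the value $8k$ at most once, so $\sum Z_r^2\preceq19kI$. The Cauchy-Schwarz inequality gives $\|B\|\le38k$. ∎

### 4.2 The choices made during the run

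Let $k$ be a sufficiently large integer, and let $D$ be the largest integer with $64D2^D\le k^2$. Put

$$T=k2^D,\qquad \nu=D/k,\qquad \delta=k^{-6},\qquad m=k^{20},$$

$$w_h=25(D+h)\quad(0\le h\le D),\qquad \beta^2=4w_0m,$$

and let $n\ge k^{60}$. Note that $k^3/(C\log k)\le T\le k^3$, that $1/k\le\nu\le1$ and that $w_h\le50k\nu$.

The vector $b$ will be fixed at the start, so an evaluation amounts to a product with $A$. By Gram-Schmidt orthogonalization, and by adding queries if necessary, we may assume that the method submits exactly $T$ orthonormal *queries* $q_1,\dots,q_T$.

Take a complete binary tree of height $D$. It has fewer than $k^2$ nodes. A node $v$ has height $h=h(v)$, which is zero for leaves, and an internal node has children $v_1,v_2$. From left to right, each leaf owns $k$ consecutive queries. A node *opens* just before the first query of its first leaf and *closes* just after the last query of its last leaf.

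**(a) When a node $v$ opens,** give it a set $Q_v$ of $m$ unassigned coordinates. Choose coordinates $l$ for which the sum of $[q]_l^2$ over the earlier queries is at most $2T/n$; at least half of all coordinates have this property. Write $x_v\in R^m$ for the restriction of $x$ to $Q_v$. Every earlier query $q$ then satisfies

$$\|q_v\|\le\sqrt{2mT/n}\le\delta/\beta.\tag{12}$$

Let $o=(1,\dots,1)^T/\sqrt m$. The vector $b$ equals $w_Do$ on the block of the root and zero elsewhere.

**(b) At a leaf $v$,** apply lemma 4.3 to the restrictions of its $k$ queries. When it closes, choose $j\in U$ such that $|[q_v]_j|\le\delta$ for each of these queries. This is possible because $|U|\ge m/4$. Let $B_v$ be the resulting matrix, and put

$$P_v=\{j\},\qquad \tau_v=e_j,\qquad J_v=I-e_je_j^T.$$

**(c) When the first child of an internal node $v$ closes,** apply lemma 4.2 with $g=o$. Take for $V$ the span of $o$ and of the restrictions $q_v$ of all queries so far. Put $\alpha_v=g'$. Then $\|\alpha_v\|\le2$. Since $12(T+1)/\sqrt m\le\delta$, these queries satisfy

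$$|(\alpha_v-o)^Tq_v|\le\delta.\tag{13}$$

**(d) When an internal node $v$ closes,** apply lemma 4.2 again, with $g=2o-\alpha_v$ and with $V$ brought up to date. This gives a set $P_v$ disjoint from the support of $\alpha_v$, and a vector $g'$ with $\|g'\|\le4$ and $|o^Tg'-1|\le2\delta$. Put $\tau_v=g'/(o^Tg')$. For all queries so far,

$$o^T\tau_v=1,\qquad \|\tau_v\|\le5,\qquad |(\tau_v-2o+\alpha_v)^Tq_v|\le C\delta.\tag{14}$$

By the second inequality of lemma 4.2, the coordinates in $P_v$ of a vector of $V$ are a linear function, of norm at most $\sqrt3$, of its other coordinates. Extend this function linearly without increasing its norm. Let $J_v$ be the matrix which keeps the coordinates outside $P_v$ and replaces those in $P_v$ by the value of this function. Then

$$J_vq_v=q_v\quad\text{for all queries so far.}\tag{15}$$

For every node put

$$\tilde x_v=J_vx_v,\qquad x_v'=x_v-\tilde x_v.$$

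Thus $\tilde x_v$ does not depend on the coordinates in $P_v$, while $x_v'$ and $\tau_v$ are supported on $P_v$. Let $x_\circ$ be the part of $x$ outside all the blocks.

Let $\beta_v=\beta$ for leaves and $\beta_v=1$ for internal nodes. The diagonal matrix $S$ has the entry $\nu$ on each $P_v$, the entry $\beta_v$ on the rest of $Q_v$, and the entry $1$ elsewhere. We also use the norm $N$ defined by

$$N_v(x)^2=\beta_v^2\|\tilde x_v\|^2+\nu^2\|x_v'\|^2,\qquad N(x)^2=\|x_\circ\|^2+\sum_vN_v(x)^2.$$

The description of $J_v$ gives

$$\tfrac12\|Sx\|^2\le N(x)^2\le10\|Sx\|^2.\tag{16}$$

### 4.3 The model matrix and the answers

Each node has a linear functional $\pi_v$. At the root it is zero. For the children of an internal node $v$ of height $h$,

$$\pi_{v_1}(x)=(1+1/w_h)\,\alpha_v^T\tilde x_v,\qquad \pi_{v_2}(x)=(o+\tau_v/w_h)^T\tilde x_v-\pi_{v_1}(x).\tag{17}$$

Both are bounded in absolute value by $C\|\tilde x_v\|$. Define

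$$r_v(x)=\begin{cases}\tilde x_v+w_h\big(o^T\tilde x_v-\pi_v(x)\big)o&\text{if $v$ is internal,}\\[2pt] \beta^2B_v\tilde x_v-w_0\sqrt m\,\pi_v(x)\,o&\text{if $v$ is a leaf.}\end{cases}\tag{18}$$

The *model matrix* $A_*$ is defined by

$$\begin{aligned}y^TA_*x={}&y_\circ^Tx_\circ+\sum_v\Big(y_v^Tr_v(x)-x_v'^{\,T}r_v(y)+\nu^2y_v'^{\,T}x_v'\Big)\\ &-\sum_{v\text{ internal}}w_{h(v)-1}\,\pi_{v_1}(y)\,\pi_{v_2}(x).\end{aligned}\tag{19}$$

This matrix is not known until the run ends. We therefore answer $q_t$ with $A_tq_t$, where $A_t$ is formed by (17)-(19) from the nodes opened so far. All other coordinates are counted in $x_\circ$. Data not yet chosen are replaced as follows:

- $J_v=I$ at every open node;
- $\alpha_v=\tau_v=o$ while the first child of $v$ is open, so that $\pi_{v_2}=0$;
- $\tau_v=2o-\alpha_v$ while the second child of $v$ is open;
- at the open leaf, $B_v$ is the current matrix $B_i$ of lemma 4.3.

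Each answer depends only on the queries already submitted, so the run is well defined. From now on $V$ is the span of all $T$ queries, and $Y:V\to R^n$ is the linear map with $Yq_t=A_tq_t$.

### 4.4 Properties of the model matrix

**Lemma 4.4:**

Let $z(x)=o^T\tilde x_{\rm root}$. For all $x,y$,

$$x^TA_*x\ge\tfrac18N(x)^2+\tfrac12w_Dz(x)^2,\qquad |y^TA_*x|\le CkN(x)N(y).$$

**Proof:**

When $y=x$, the first two terms of node $v$ in (19) add up to $\tilde x_v^Tr_v(x)$. At a leaf, lemma 4.3 and $\beta^2=4w_0m$ give

$$\tilde x_v^Tr_v(x)\ge\tfrac14\beta^2\|\tilde x_v\|^2-w_0\sqrt m\,|\pi_v|\,\|\tilde x_v\|\ge\tfrac18\beta^2\|\tilde x_v\|^2-\tfrac12w_0\pi_v^2.$$

At an internal node, with $z_v=o^T\tilde x_v$,

$$\tilde x_v^Tr_v(x)=\|\tilde x_v\|^2+\tfrac12w_h\big(z_v^2-\pi_v^2+(z_v-\pi_v)^2\big).$$

Charge to each internal node $v$ the negative terms of its two children and its own term in the last sum of (19). The charge is

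$$\tfrac12w_{h-1}(\pi_{v_1}+\pi_{v_2})^2=\tfrac12w_{h-1}\big(z_v+\tau_v^T\tilde x_v/w_h\big)^2.$$

Apply $(a+a')^2\le a^2/\theta+a'^2/(1-\theta)$ with $\theta=w_{h-1}/w_h$. Since $w_h-w_{h-1}=25$ and $\|\tau_v\|\le5$, the charge is at most

$$\tfrac12w_hz_v^2+\tfrac12\|\tilde x_v\|^2.$$

So each internal node retains $\frac12\|\tilde x_v\|^2+\frac12w_h(z_v-\pi_v)^2$. As $\pi_v=0$ at the root, the first inequality follows.

For the second, (18) and $w_h\le50k\nu$ give

$$|y_v^Tr_v(x)|\le C k\,N_v(y)\big(\beta_v\|\tilde x_v\|+|\pi_v(x)|\big).\tag{20}$$

At a leaf we have used that $B_v$ has zero $j$-th row, that $\sqrt m\,[o]_j=1$, and that $w_0\sqrt m\le Ck\beta$. The same bound holds with $y_v'$ in place of $y_v$. A node interacts only with itself, its parent and its children, so the Cauchy-Schwarz inequality completes the proof. ∎

**Lemma 4.5:**

For $x\in V$ we have $\|S^{-1}(Y-A_*)x\|\le Ck^{-1/2}\|Sx\|$.

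**Proof:**

Fix $q=q_t$. We show that each node contributes at most $Ck\delta N(y)$ to $|y^T(A_*-A_t)q|$. There are four cases, according to its state when $q$ is submitted.

*Closed nodes.* Their data are final. If the parent of such a node is still open, the node is a first child. Its functional is then also final, because $\alpha_v^TJ_v=\alpha_v^T$ for every internal $v$. The contribution is zero.

*Open internal nodes.* By (15), $\tilde q_v=q_v$ and $q_v'=0$. By (13) and (14), the provisional and final values of $\pi_v(q)$ and $\pi_{v_2}(q)$ differ by at most $C\delta$. In particular,

$$|\pi_{v_2}(q)|\le C\delta\quad\text{if the first child of $v$ is open.}\tag{21}$$

If instead the second child is open, the functional $\pi_{v_1}$ is already final. In both situations the contribution is at most $Ck\delta N(y)$.

*The open leaf.* Here $B_v\tilde q_v=B_vq_v=B_iq_v$. The error in $\pi_v(q)$ is at most $C\delta$, and $\|q_v'\|\le\delta$ by (b). The estimates used for (20) give the bound.

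*Nodes not yet opened.* By (12), $N_v(q)\le C\delta$ and $|\pi_{v_2}(q)|\le C\delta$ if $v$ is internal. Also $|\pi_v(q)|\le C\delta$, by (12) if the parent has not opened and by (21) if it has. So (20) gives the bound for the terms of $A_*$. The term $y_v^Tq_v$ of $A_t$ is at most $C\delta N(y)/\nu\le Ck\delta N(y)$.

Summing over the nodes and using (16), we get $\|S^{-1}(Y-A_*)q_t\|\le Ck^3\delta$. The queries are orthonormal and $\|x\|\le k\|Sx\|$. Hence, for $x\in V$,

$$\|S^{-1}(Y-A_*)x\|\le Ck^3\delta\sqrt T\,k\,\|Sx\|\le Ck^{-1/2}\|Sx\|.\qquad∎$$

**Lemma 4.6:**

Let $\rho=\sqrt{w_D}$. Let $u_0$ equal $(w_D/w_{h(v)})\tau_v$ on each $Q_v$ and zero elsewhere. Then $\|Su_0\|\le\rho/4$, and for $x\in V$ and real $s$,

$$(x-su_0)^T(A_*x-sb)\ge\tfrac1{16}N(x)^2+\tfrac14s^2\rho^2.\tag{22}$$

**Proof:**

Since $w_D/w_h\le2$, the choice of $D$ gives

$$\|Su_0\|^2\le200\cdot2^D\nu^2\le\frac{50D}{16}=\frac{\rho^2}{16}.$$

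By (14), (17) and (18), $\tau_v^Tr_v(x)/w_h$ equals $\pi_{v_1}(x)+\pi_{v_2}(x)-\pi_v(x)$ at an internal node, and $-\pi_v(x)$ at a leaf. These quantities sum to zero over the tree. For $y=u_0$, all the $\tilde y_v$, $\pi_v(y)$ and $r_v(y)$ vanish. So only the terms in $\nu^2$ survive in $u_0^TA_*x$, and

$$|u_0^TA_*x|\le\|Su_0\|N(x)\le\tfrac14\rho N(x).$$

Also $u_0^Tb=w_D$. The root closes after the last query, so (15) gives $x^Tb=w_Dz(x)$ for $x\in V$. By lemma 4.4, the left side of (22) is at least

$$\tfrac18N(x)^2+w_D\big(\tfrac12z^2-sz+s^2\big)-\tfrac14|s|\rho N(x).$$

The middle term is at least $s^2\rho^2/2$, and $|s|\rho N/4\le N^2/16+s^2\rho^2/4$. ∎

### 4.5 Proof of theorem 4.1 for $p=1$

Choose a coordinate $l$ outside all the blocks with $\sum_t[q_t]_l^2\le\delta^2$. For $x\in V$ we have $[A_*x]_l=[x]_l$ and $|[x]_l|\le k\delta\|Sx\|$. Let $u$ be either of the two vectors

$$u_\pm=u_0\pm\rho e_l.$$

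We show that the answers are consistent with $u$ being the solution.

Replace $u_0$ by $u$ and $A_*$ by $Y$ on the left of (22). By lemma 4.5, this changes its value by at most $Ck^{-1/2}(\|Sx\|^2+s^2\rho^2)$. Hence, for large $k$,

$$(x-su)^T(Yx-sb)\ge\tfrac1{64}\big(\|Sx\|^2+s^2\rho^2\big).\tag{23}$$

Looking at the $l$-th coordinate gives $|s|\rho\le\|S(x-su)\|+k\delta\|Sx\|$. Together with $\|Su\|\le2\rho$, this yields

$$C^{-1}(\|Sx\|+|s|\rho)\le\|S(x-su)\|\le C(\|Sx\|+|s|\rho).\tag{24}$$

In particular $u\notin V$, so we may extend $Y$ to $W=V+\operatorname{span}(u)$ by setting $Yu=b$.

Let $\bar Y=S^{-1}YS^{-1}$, defined on $SW$. By (23) and (24), $y^T\bar Yy\ge\mu\|y\|^2$ for an absolute constant $\mu\in(0,1]$. By lemmas 4.4 and 4.5, (24) and $\|S^{-1}b\|\le w_D/\nu=50k$, we have $\|\bar Y\|\le Ck$.

Let $\Pi$ be the orthogonal projection onto $SW$, and put

$$\bar A=\bar Y\Pi-\big((I-\Pi)\bar Y\Pi\big)^T+\mu(I-\Pi),\qquad A=S\bar AS.$$

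Then $\bar A$ extends $\bar Y$. Moreover $y^T\bar Ay\ge\mu\|y\|^2$ for all $y$, and $\|\bar A\|\le Ck$.

We have obtained two systems $Ax=b$, with solutions $u_+$ and $u_-$, and both reproduce every answer exactly. The method returns the same $\hat x$ on both. For one of them,

$$\|S(\hat x-u)\|\ge\rho\ge\frac4{\sqrt{17}}\|Su\|.$$

After multiplying $S$ by $\sqrt\mu$, the condition is at most $C_1k$ for an absolute constant $C_1$. Taking $k=\lfloor\kappa/C_1\rfloor$ proves the case $p=1$. ∎

### 4.6 Proof of theorem 4.1 for general $p$

We carry out the construction $p$ times in succession, each time in dimension $n_0=k^{60}$ and for $T$ queries. Stage $i$ produces a matrix $A^{(i)}$, a scale $S_i$, a query space $V_i$ and a solution $u_i$. The right-hand side $b\in R^{n_0}$ is the same at every stage. By (24) there is a vector $z_i$ orthogonal to $V_i$ with

$$\|S_i^{-1}z_i\|=1,\qquad \rho/C\le z_i^Tu_i\le2\rho.$$

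Let $\mathcal A$ have diagonal blocks $A^{(i)}$ and blocks $-k^{-2}bz_i^T$ in positions $(i+1,i)$. After scaling, the latter have norm at most $50/k$. So the scaled matrix is strongly monotone with constant $\mu/2$ and has norm at most $Ck$. The solution for the right-hand side $(b,0,\dots,0)$ has blocks $\sigma_iu_i$, where

$$\sigma_1=1,\qquad k^{-3}\le\sigma_{i+1}/\sigma_i=k^{-2}z_i^Tu_i\le k^{-1}.$$

It remains to keep the method from working on a stage before it begins. Stage $i$ uses a matrix $U_i$ with $n$ rows and $n_0$ orthonormal columns, chosen when the stage starts. Let $Z$ be the span of all earlier queries and of the columns of $U_1,\dots,U_{i-1}$. Its dimension is at most $2pn_0$. We can therefore choose $n_0$ new coordinate vectors whose projections onto $Z$ have squared norm at most $4pn_0/n$. Collect them in a matrix $E_i$, project its columns onto $Z^\perp$, and let $U_i$ be the polar factor of the result. With $U=(U_1,\dots,U_p)$ and $E=(E_1,\dots,E_p)$, we have

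$$\|U-E\|\le4pn_0/\sqrt n.$$

Take $A=I+U(\mathcal A-I)U^T$, with right-hand side $U_1b$. A query $q$ of stage $i$ satisfies $U_j^Tq=0$ for $j>i$, and $z_i^TU_i^Tq=0$. So $Aq$ is determined exactly by the completed stages and by the answer which stage $i$ gives to $U_i^Tq$.

Let $S$ equal $S_i$ on the coordinates of $E_i$ and $1$ elsewhere. The norms of $\mathcal A$, $S$ and $S^{-1}$ are bounded by fixed powers of $k$. For $C_0$ large enough, replacing $E$ by $U$ thus changes the scaled matrix by at most $\mu/4$ in norm, and changes scaled lengths by at most one per cent.

The two choices of sign in the last stage give identical answers. In the block system their solutions are at scaled distance $2\rho\sigma_p\ge2\rho k^{-3(p-1)}$, and have scaled norm at most $3\rho/2$. This gives (iii) for one of them. We obtain (i) and (ii) as before, by normalizing $S$ and taking $k$ proportional to $\kappa$. ∎

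## 5. FINITE DIFFERENCES AND RANDOM PROBES

The exponent drops to two once the diagonal slopes of $f$ can be measured. The following result combines standard ideas: scaling by the diagonal, and the stochastic diagonal estimator of Bekas, Kokiopoulou and Saad [2007]. We include it to mark the limits of theorem 4.1.

**Lemma 5.1:**

Let $f$ have condition $\kappa$ in some scale, let $d$ and $L$ be as in theorem 3.1, and let $\varepsilon\le1/2$. The scaled error can be reduced by the factor $\varepsilon$ with $O(\kappa^2\log(\kappa/\varepsilon))$ evaluations, after either

(a) $n+1$ deterministic evaluations, or

(b) for linear $f$, $O(\kappa^2L\log(nL/\gamma))$ random evaluations, with probability of failure at most $\gamma\le1/2$.

**Proof:**

The procedures below are scale invariant, so we work in the good scale. Suppose that a diagonal matrix $H$ with entries in $[1/2,2\kappa]$ is available. The map $y\mapsto H^{-1/2}f(H^{-1/2}y)$ is strongly monotone with constant $1/(2\kappa)$ and Lipschitz with constant $2\kappa$. The extragradient method for this map needs only $H^{-1}f$, and it gives the stated count.

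For (a), take $[H]_{ii}=[f(x_0+[d]_ie_i)-f(x_0)]_i/[d]_i$. This lies in $[1,\kappa]$ by (2) and (3).

For (b), keep a set of unresolved indices, initially all of them. Multiply $A$ by random vectors with entries $[d]_i\zeta_i$ on this set and zero elsewhere, where the $\zeta_i$ are independent standard normal variables. For unresolved $i$, component $i$ of the product is $a_i\zeta_i$ plus independent normal noise. Here $a_i=[A]_{ii}[d]_i\ge[d]_i$. The noise has standard deviation $\sigma_i\le\kappa d_{\max}$, where $d_{\max}$ is the largest unresolved $[d]_j$.

Linear regression on $C\kappa^2\log(nL/\gamma)$ samples gives estimates with

$$|\hat a_i-a_i|\le\frac{\sigma_i}{40\kappa},\qquad \frac{\sigma_i}2\le\hat\sigma_i\le2\sigma_i$$

for all unresolved $i$, except with probability $\gamma/(2L)$. Declare $i$ resolved if $\hat a_i\ge\hat\sigma_i/(10\kappa)$, and put $[H]_{ii}=\hat a_i/[d]_i$. The test guarantees $|\hat a_i-a_i|\le\hat a_i/2$, so $[H]_{ii}\in[1/2,2\kappa]$. Every index with $[d]_i\ge d_{\max}/2$ passes it. Hence all indices are resolved within $1+\log_2M\le2L$ rounds. ∎

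## 6. CONCLUSIONS

For strongly monotone systems of high dimension, an unknown diagonal scale raises the deterministic cost from $\kappa$ to $\kappa^3$ evaluations, up to logarithmic factors. The scale invariant iteration (4) attains this order globally on nonlinear problems. No deterministic use of memory, secant information or line searches improves the exponent, even on linear problems.

An invariant method takes corresponding steps on a problem and on its rescaled version. By theorem 4.1, every deterministic scale invariant method therefore needs of the order of $\kappa^3/\log\kappa$ evaluations on some large linear problem which is already well scaled, for suitable starting data. The extragradient method needs $O(\kappa)$ on the same problem.

These are worst-case results in exact arithmetic. The constants and the dimension required in theorem 4.1 are large, and we have not tried to reduce them. We make no claim about the practical speed of (4).

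## NOTATION USED

$\bar x$, $\bar f$ denote $x$ and $f$ after the change of scale (1)

$[x]_i$, $[A]_{ij}$ denote entries of a vector and of a matrix

$a^+$ denotes $1/a$ if $a\ne0$, and $0$ otherwise

$e_j$ denotes the $j$-th coordinate vector

$\|\cdot\|$ denotes the Euclidean norm or the associated matrix norm, and $\|\cdot\|_F$ the Frobenius norm

$x_v$ denotes the restriction of $x$ to the block $Q_v$
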